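# LOWER BOUNDS FOR TDI DESCRIPTIONS OF BOX TOTALLY DUAL INTEGRAL POLYHEDRA

Claude

*Autonomous unpublished manuscript*

Edmonds and Giles proved that a box totally dual integral polyhedron has a defining system with coefficients $0,1,-1$, and Cook remarked that this system cannot always be chosen TDI. Here the extent of this failure is measured. For each even $k\ge4$ a box TDI cone of full dimension is constructed whose facet system, for a unit objective vector, has a positive component at most $1/k$ in every optimal dual solution. So no fixed rescaling of the facet inequalities is always TDI, although the factor $1/4$ suffices for totally equimodular matrices. If instead inequalities are added and the left-hand sides are kept integral, then in dimension $n$ a coefficient $\lfloor n/2\rfloor$ may be needed, and so may $n^{(1-o(1))n}$ inequalities. The first bound is optimal within a factor of 2, and the second up to the term $o(1)$. The examples can be made 0,1 polytopes by doubling the dimension.

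*Key words:* Total Dual Integrality, Hilbert Basis, Dual Denominators.

## 1. Introduction

A linear system $Ax\le b$ yields a combinatorial min-max theorem when the minimum in

$$\min\{yb: yA=w,\ y\ge0\}=\max\{wx: Ax\le b\}\tag{1.1}$$

has an integral optimal solution for each integral $w$ for which it is finite. Such a system is *totally dual integral* (TDI). It is *box TDI* if it stays TDI after the addition of arbitrary rational bounds $l\le x\le u$, and a nonempty polyhedron that has a box TDI defining system is a *box TDI polyhedron*. (A recent survey is given by Lancini and Pisanu [10].)

Two theorems suggest that these polyhedra have simple min-max theorems. Edmonds and Giles [5, 6] proved that each of them is defined by a system whose matrix is $0,1,-1$ valued. Cook [4, Corollary 2.5] proved that each of their TDI defining systems is box TDI. However, as noted in [4, Remark 3.3], examples of Edmonds and Giles and of Schrijver [12] show that there need not be one system with both properties.

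There are two standard ways to make a system TDI, both found in Giles and Pulleyblank [7]. One may divide the inequalities by an integer, which amounts to allowing a denominator in the dual solutions. Or one may add redundant inequalities with integral left-hand sides; for a polyhedron of full dimension this leads to the unique minimal system of Schrijver [11]. This paper asks what these repairs cost for box TDI polyhedra.

The closest earlier results concern totally equimodular matrices. (A matrix is *totally equimodular* if, for each linearly independent set of rows, the nonzero maximal minors on these rows have the same absolute value.) Chervet, Grappe, and Robert [2] showed that these are the matrices $A$ for which $\{x:Ax\le b\}$ is box TDI for all $b$. Chervet, Grappe, and Vallée [3] determined the Hilbert bases of the corresponding simplicial cones, and their list implies that the denominator 4 suffices when $A$ is totally equimodular and $0,1,-1$ valued. Grappe and Vallée [8] deduced that a simplicial box TDI cone of full dimension has an integral TDI system with $O(n^2)$ inequalities. For general box TDI polyhedra, the author knows of no earlier example whose facet system needs a denominator greater than 4, and of none that needs more than $2^{O(n)}$ inequalities.

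In Section 2, some ways of building box TDI cones are derived from Cook's geometric characterization. Section 3 contains the main result: the facet system of a box TDI cone of full dimension in $\mathbb Q^n$ may need a denominator of at least $(1-o(1))\ln n/\ln\ln n$. The denominators remain unbounded if inequalities inducing faces of bounded codimension are also admitted. In Section 4 it is shown that integral TDI systems may need a coefficient $\lfloor n/2\rfloor$ and may need $n^{(1-o(1))n}$ inequalities, while coefficients up to $n-1$ and $(2n-1)^n$ inequalities always suffice. In Section 5 the constructions are combined and transferred to 0,1 polytopes. One question is left open: whether a fixed denominator suffices when *all* valid $0,1,-1$ inequalities are used.

All data are rational, and all cones are polyhedral with apex 0. A system $Ax\le b$ is called *integral* if $A$ is integral. For standard facts on polyhedra, circulations and totally unimodular matrices, see Schrijver [12].

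## 2. Box-integer cones

The examples will be polar cones $C^*=\{x: ax\le0\text{ for all }a\in C\}$, where $C$ is a pointed cone. Such a polar has full dimension. For $a\in C$, the codimension of the face of $C^*$ induced by $ax\le0$ equals the dimension of the smallest face of $C$ containing $a$. In particular, the facets of $C^*$ correspond to the extreme rays of $C$.

A nonzero integral vector of $C$ is *irreducible* if it is not the sum of two nonzero integral vectors of $C$. All lower bounds on TDI systems will come from the following standard observation.

**Proposition 2.1.** *Let $C$ be a pointed cone and let $Ax\le b$ be a TDI defining system for $C^*$. Then each integral $w\in C$ is a sum, with repetitions allowed, of nonzero vectors $a\in C$ such that $ax\le0$ belongs to the system. If $A$ is integral, then each irreducible vector of $C$ is a row of $A$.*

**Proof.** The maximum in (1.1) is 0, and $b\ge0$ since $0\in C^*$. So an integral optimal dual solution uses only rows with right-hand side 0, and these rows lie in $C$. Since $C$ is pointed, a sum of two or more nonzero integral vectors of $C$ is not irreducible. □

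A cone $N$ has the *box property* if, for each $w\in N$ and each partition $(I,J)$ of the indices of the nonintegral components of $w$, some integral $w'\in N$ agrees with $w$ on the integral components and satisfies $w'_i\le\lceil w_i\rceil$ for $i\in I$ and $w'_i\ge\lfloor w_i\rfloor$ for $i\in J$. The *normal cone* of a face $F$ of a polyhedron $P$ consists of the vectors $w$ whose maximum over $P$ is attained on all of $F$.

**Theorem 2.2** (Cook [4, Theorem 2.4]). *A nonempty polyhedron is box TDI if and only if the normal cone of each of its faces has the box property.* □

A cone $C$ is *box-integer* if all vertices of $C\cap\{w:l\le w\le u\}$ are integral whenever $l$ and $u$ are integral. The next lemma is part of [2, Lemma 6].

**Lemma 2.3.** *If $C$ is box-integer, then $C^*$ is a box TDI polyhedron.*

**Proof.** Each normal cone $N$ of $C^*$ is a face of $C$. For $w\in N$, the set $N\cap\{z:\lfloor w\rfloor\le z\le\lceil w\rceil\}$ is a nonempty face of a polytope with integral vertices. Any vertex of this face serves as $w'$ for every partition. Now apply Theorem 2.2. □

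Box-integrality is clearly preserved by Cartesian products and by changing the signs of coordinates. Three further constructions are needed. For cones $C_1$ and $C_2$, each with a distinguished first coordinate, let

$$C_1\circ C_2=\{(t,y,z):(t,y)\in C_1,\ (t,z)\in C_2\}.$$

This is the parallel connection familiar from the theory of totally unimodular matrices. The *chain cone* of a finite partially ordered set is generated by the vectors $(1,\chi^X)$, where $X$ is a chain, possibly empty, and $\chi^X$ is its incidence vector. Part (ii) below is the usual network argument for chains (compare Cameron [1]).

**Lemma 2.4.** (i) *A convex cone that is a union of finitely many box-integer cones is box-integer.*

(ii) *Chain cones are box-integer.*

(iii) *If $C_1$ and $C_2$ are box-integer, then so is $C_1\circ C_2$.*

**Proof.** (i) A vertex of the intersection of the cone with a box lies in one of the given cones, and is a vertex of the intersection of that cone with the box.

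(ii) Form a digraph with nodes $s$, $t$, and two nodes $v'$, $v''$ for each element $v$. Its arcs are $st$, $ts$, all arcs $sv'$, $v'v''$, $v''t$, and the arcs $u''v'$ for which $u$ precedes $v$. Every directed circuit uses $ts$, and these circuits correspond to the chains. So the chain cone is the projection of the cone of nonnegative circulations onto the arcs $ts$ and $v'v''$. Imposing integral bounds on these arcs gives a polytope of circulations with integral vertices, and its projection also has integral vertices.

(iii) Let $(t,y,z)\in C_1\circ C_2$. Write $(t,y)$ as a convex combination of integral vectors of $C_1$, each obtained by rounding the components of $(t,y)$ up or down. Do the same for $(t,z)$ in $C_2$. For $\tau\in\{\lfloor t\rfloor,\lceil t\rceil\}$, the total weight $p_\tau>0$ of the vectors with first component $\tau$ is determined by $t$, so it is the same in both combinations.

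If $(\tau,y')$ has weight $\lambda$ and $(\tau,z')$ has weight $\mu$, give $(\tau,y',z')$ the weight $\lambda\mu/p_\tau$. This expresses $(t,y,z)$ as a convex combination of integral vectors of $C_1\circ C_2$, all of which lie in every integral box containing $(t,y,z)$. So only integral vectors can be vertices. □

## 3. Facet systems

The *facet system* of a box TDI polyhedron of full dimension has one inequality for each facet, scaled so that its left-hand side is $0,1,-1$ valued. The following result limits the denominators in an important special case.

**Theorem 3.1** (Chervet, Grappe, and Vallée [3, Lemma 4.1 and Theorem 4.2]). *Let $a_1,\dots,a_p$ be linearly independent $0,1,-1$ vectors that form a totally equimodular matrix. Each irreducible vector of the cone they generate has one of the forms*

$$a_j,\qquad \tfrac12\sum_{i\in I}a_i,\qquad \tfrac14\sum_{i\in I}a_i,\qquad \tfrac12a_j+\tfrac14\sum_{i\in I}a_i,$$

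*where $j\in I\subseteq\{1,\dots,p\}$.* □

By Carathéodory's theorem, it follows that $\frac14Ax\le\frac14b$ is TDI whenever $A$ is totally equimodular and $0,1,-1$ valued. It will now be shown that no constant can take the place of 4 for general facet systems.

Fix an even integer $k\ge4$ and an integer $d\ge1$. (The case $d=1$ suffices for facet systems.) Sets $V_0,V_1,\dots$ are defined, each carrying a *red* relation $<_r$ and a *blue* relation $<_b$. The set $V_0$ has $d$ elements, no two of which are related. For $q\ge1$, the set $V_q$ is the disjoint union of $k$ copies $W_0,\dots,W_{k-1}$ of $V_{q-1}$, called *blocks*, with indices taken modulo $k$. Each block keeps its own relations, and the relations between blocks are

$$W_i<_rW_{i+1}\quad\text{and}\quad W_i<_bW_{i-1}\qquad\text{for each even }i.\tag{3.1}$$

Here and below, a relation between sets means that it holds for every choice of one element from each; it is vacuous if a set is empty. Write $u<v$ if $u<_rv$ or $u<_bv$.

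The relations in (3.1) lead from even blocks to odd blocks, so a sequence $u<v<w$ changes its block at most once. It follows by induction that $<_r$, $<_b$ and $<$ are strict partial orders. Since $k\ge4$, no two elements are related in both colours. Moreover, $V_q$ consists of $k^q$ copies of $V_0$, called *cells*. The elements of a cell are unrelated to each other, and are related in the same way to each element outside the cell.

A *pair* of $V_q$ is an ordered pair $(R,B)$, where $R$ is a chain of $<_r$, $B$ is a chain of $<_b$, and $R<B$. Either set may be empty. An element $z$ *splits* the pair if

$$R<_rz<_bB,$$

and the pair is *closed* if no element splits it. Note that $(\emptyset,\emptyset)$ is not closed.

Now put $V=V_{k-2}$, and let $C_{k,d}\subseteq\mathbb Q\times\mathbb Q^V$ be the cone generated by the vectors

$$a(R,B)=(1,\ \chi^B-\chi^R)\qquad\text{for the pairs }(R,B)\text{ of }V.$$

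The first coordinate has index 0. Each $a\in C_{k,d}$ satisfies $\|a\|_\infty=a_0$, so the cone is pointed. It contains the unit vector $e_0=a(\emptyset,\emptyset)$.

The section of this cone by the hyperplane $a_0=1$ is a locally anti-blocking polytope in the sense of Kohl, Olsen, and Sanyal [9]. As in their work, it is best examined one orthant at a time.

**Lemma 3.2.** *The cone $C_{k,d}$ is box-integer.*

**Proof.** For $S\subseteq V$, let $C_S$ be generated by the vectors $a(R,B)$ with $R\cap S=\emptyset$ and $B\subseteq S$. Define $u\prec v$ to mean that one of the following holds:

(i) $u,v\notin S$ and $u<_rv$;

(ii) $u,v\in S$ and $u<_bv$;

(iii) $u\notin S$, $v\in S$ and $u<v$.

Suppose $u\prec v\prec w$. If $u$ and $w$ are both in $S$ or both outside $S$, then $v$ is on the same side, and $u\prec w$ by the transitivity of $<_b$ or $<_r$. Otherwise $u\notin S$ and $w\in S$, and $u\prec w$ by the transitivity of $<$. So $\prec$ is a strict partial order. Its chains are exactly the sets $R\cup B$ for the pairs used to generate $C_S$. Thus $C_S$ is a chain cone with the signs of the coordinates in $V\setminus S$ reversed, and it is box-integer by Lemma 2.4(ii).

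By Lemma 2.4(i), it remains to show that each $w\in C_{k,d}$ lies in some $C_S$. Write $w=\sum\lambda_{R,B}\,a(R,B)$ with $\lambda\ge0$ and with $\sum\lambda_{R,B}(|R|+|B|)$ minimum. If pairs $(R,B)$ and $(R',B')$ of positive weight had an element $v\in R\cap B'$, then the identity

$$a(R,B)+a(R',B')=a(R\setminus\{v\},B)+a(R',B'\setminus\{v\})$$

would allow this sum to be decreased. So no such element exists, and $w\in C_S$, where $S$ is the union of the sets $B$ in the pairs of positive weight. □

**Lemma 3.3.** *Each face of $C_{k,d}$ of dimension at most $d$ is generated by vectors of closed pairs.*

**Proof.** A face $N$ is generated by the vectors $a(R,B)$ that it contains. Suppose that $N$ contains $a(R,B)$ and that some element splits $(R,B)$. Then each of the $d$ elements $z$ of the same cell splits it. For each such $z$, both $(R\cup\{z\},B)$ and $(R,B\cup\{z\})$ are pairs, with vectors $a(R,B)-e_z$ and $a(R,B)+e_z$. Their average lies in the face $N$, so both lie in $N$. Hence the span of $N$ contains $a(R,B)$ and $d$ unit vectors $e_z$, and $\dim N\ge d+1$. □

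A nonempty set $\mathcal F$ of pairs is *balanced* if the union of its sets $R$ equals the union of its sets $B$. The elements of this union are said to be *used* by $\mathcal F$. The next lemma is the main step.

**Lemma 3.4.** *For $0\le q\le k-2$, each balanced set of closed pairs of $V_q$ has at least $q+2$ members.*

**Proof.** The proof is by induction on $q$. The two sets of a closed pair are disjoint and not both empty, so one closed pair is never balanced. This settles the case $q=0$.

Let $q\ge1$, and suppose that $\mathcal F$ is a balanced set of closed pairs with $|\mathcal F|\le q+1\le k-1$. A pair $(R,B)$ *meets* a block if $R\cup B$ does. Since $R\cup B$ is a chain of $<$, each member of $\mathcal F$ meets either one block or two consecutive blocks. In the second case it *links* them. If a pair $(R,B)$ links $W_i$ and $W_{i+1}$, then

$$B\cap W_i=\emptyset\ \text{ if $i$ is even},\qquad R\cap W_i=\emptyset\ \text{ if $i$ is odd}.\tag{3.2}$$

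To see this, take $v\in(R\cup B)\cap W_{i+1}$. If $i$ is even and $u\in B\cap W_i$, then $u<_rv$. So $v\notin R$ because $R<B$, and $v\notin B$ because $B$ is a blue chain, a contradiction. If $i$ is odd and $u\in R\cap W_i$, then $v<_bu$. So $v\notin B$ because $R<B$, and $v\notin R$ because $R$ is a red chain, again a contradiction.

Consider the graph whose nodes are the blocks met by members of $\mathcal F$, two blocks being adjacent if a member links them. It is a subgraph of a circuit of length $k$ and has fewer than $k$ edges. Choose a component. It is a path $W_s,W_{s+1},\dots,W_t$, and no member links $W_{s-1}$ with $W_s$, or $W_t$ with $W_{t+1}$.

*Claim 1. At least $q+1$ members meet $W_t$.*

The traces $(R\cap W_t,B\cap W_t)$ of these members form a balanced set of pairs of $W_t$, which is a copy of $V_{q-1}$. By induction it suffices to show that the traces are closed in $W_t$. Suppose that $z\in W_t$ splits the trace of $(R,B)$. All elements of $R\cup B$ outside $W_t$ lie in $W_{t-1}$. If $t-1$ is even, they belong to $R$ by (3.2), and $W_{t-1}<_rz$. If $t-1$ is odd, they belong to $B$ by (3.2), and $z<_bW_{t-1}$. In both cases $z$ splits $(R,B)$, which is impossible.

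*Claim 2. $W_s\ne W_t$.*

Otherwise each member that meets $W_t$ meets no other block. If $t$ is even, let $v$ be maximal under $<$ among the used elements of $W_t$, and take a member $(R,B)$ with $v\in R$. Then $B=\emptyset$, and every element of $W_{t+1}$ splits this member. If $t$ is odd, let $v$ be minimal among the used elements of $W_t$, and take a member with $v\in B$. Then $R=\emptyset$, and again every element of $W_{t+1}$ splits it, since $W_{t+1}<_bW_t$. In both cases a member is not closed, a contradiction.

*Claim 3. Some member meets only $W_s$.*

Let $v$ be a used element of $W_s$. Since $\mathcal F$ is balanced, we may choose a member $(R,B)$ with $v\in B$ if $s$ is even, and with $v\in R$ if $s$ is odd. By (3.2) it does not meet $W_{s+1}$, and by the choice of $s$ it does not meet $W_{s-1}$.

The three claims give $|\mathcal F|\ge q+2$, a contradiction. □

**Lemma 3.5.** *If a positive multiple of $e_0$ is the sum of $p$ vectors, each lying in a face of $C_{k,d}$ of dimension at most $d$, then $p\ge k/d$.*

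**Proof.** By Lemma 3.3 and Carathéodory's theorem, the sum is a combination, with positive multipliers, of the vectors of at most $pd$ closed pairs. Its components indexed by $V$ vanish, so these pairs form a balanced set. Lemma 3.4 with $q=k-2$ gives $pd\ge k$. □

**Theorem 3.6.** *Let $k\ge4$ be even, let $d\ge1$, and let $n=dk^{k-2}+1$. Then $C_{k,d}^*$ is a box TDI cone of full dimension in $\mathbb Q^n$. Each of its TDI defining systems contains an inequality $ax\le0$, with $a\ne0$, which either induces a face of codimension greater than $d$ or satisfies $\|a\|_\infty\le d/k$.*

**Proof.** The first statement follows from Lemmas 3.2 and 2.3. By Proposition 2.1, $e_0$ is a sum of $p$ nonzero vectors $a\in C_{k,d}$ such that $ax\le0$ belongs to the system. If all these inequalities induce faces of codimension at most $d$, then $p\ge k/d$ by Lemma 3.5. The components $a_0$ add up to 1, so one of the vectors has $\|a\|_\infty=a_0\le d/k$. □

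**Corollary 3.7.** (i) *Let $k\ge 4$ be even and let $Ax\le0$ be the facet system of $C_{k,1}^*$. For $w=e_0$, each optimal dual solution in (1.1) has a component $y_i$ with $0<y_i\le1/k$.*

(ii) *For each large $n$ there is a box TDI cone of full dimension in $\mathbb Q^n$ whose facet system, divided by a number $c>0$, is TDI only if $c\ge(1-o(1))\ln n/\ln\ln n$.*

**Proof.** (i) Each row of $A$ has first component 1, so the components of $y$ add up to 1. By Lemma 3.5, at least $k$ of them are positive.

(ii) Let $k$ be the largest even integer with $k^{k-2}+1\le n$. Then $(k+2)^k\ge n$, so $k\ge(1-o(1))\ln n/\ln\ln n$. Take the polar of $C_{k,1}\times\mathbb Q_+^r$, where $r=n-k^{k-2}-1$. The $r$ new facet inequalities cannot occur in a dual solution for $e_0$. So (i) gives $c\ge k$. □

## 4. Integral systems

We turn to the second repair. Upper bounds are obtained by applying the argument of Giles and Pulleyblank [7] to the $0,1,-1$ system of Edmonds and Giles.

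**Proposition 4.1.** *For $n\ge2$, each box TDI polyhedron $P\subseteq\mathbb Q^n$ has an integral box TDI defining system with at most $(2n-1)^n$ inequalities, in which all left-hand side coefficients have absolute value at most $n-1$.*

**Proof.** Let $P=\{x:Ax\le b\}$ with $A$ being $0,1,-1$ valued. Take the inequalities $cx\le\max\{cz:z\in P\}$ for all integral $c$ with $\|c\|_\infty\le n-1$ for which the maximum is finite. They define $P$.

Suppose that an integral vector $w$ attains its maximum over $P$ at $\bar x$. Then $w=\sum\lambda_ia_i$ with $\lambda_i\ge0$, for at most $n$ rows $a_i$ of $A$ that are active at $\bar x$. The vector $c=\sum(\lambda_i-\lfloor\lambda_i\rfloor)a_i$ is integral, satisfies $\|c\|_\infty<n$, and also attains its maximum at $\bar x$. So $w=c+\sum\lfloor\lambda_i\rfloor a_i$ gives an integral optimal dual solution. The system is therefore TDI, and it is box TDI by [4, Corollary 2.5]. □

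For the lower bounds, let $m\ge4$ be even. Let $G$ be the 0,1 matrix with rows $g_1,\dots,g_m$ and columns $0,\dots,m-1$, whose columns have their ones in the following rows:

$$\begin{aligned}
&\text{column }0: &&\{1,\dots,m\},\\
&\text{column }j\ \ (1\le j\le m-2): &&\{j,j+1\},\\
&\text{column }m-1: &&\{2,\dots,m-2\}\cup\{m\}.
\end{aligned}$$

Without column 0, this is the transpose of one of Tucker's minimal matrices that lack the consecutive ones property [13]. Let $T_m$ be the cone generated by $g_1,\dots,g_m$, and let

$$h=\tfrac12(g_1+\dots+g_m)=\left(\tfrac m2,1,\dots,1,\tfrac m2-1\right).$$

The rows of $G$ form what is called a te-lace in [3], where the case $m=4$ appears and where the half-sum of any te-lace is shown to be irreducible. What matters here is the column of ones. A direct proof is short.

**Lemma 4.2.** *The rows of $G$ are linearly independent, $T_m$ is box-integer, and $h$ is irreducible in $T_m$.*

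**Proof.** Suppose that $\lambda G$ is integral. Then $\lambda_j+\lambda_{j+1}$ is an integer for $1\le j\le m-2$. Subtracting column $m-1$ from column 0 shows that $\lambda_{m-1}+\lambda_1$ is also an integer. Since $m-1$ is odd, the numbers $\lambda_1,\dots,\lambda_{m-1}$ either all lie in $\mathbb Z$ or all lie in $\mathbb Z+\frac12$. By column 0, $\lambda_m$ lies in the same class.

If $\lambda G=0$, this conclusion applies to every multiple of $\lambda$, so $\lambda=0$. Thus the rows are independent. If $h=\lambda G+\lambda'G$ with $\lambda,\lambda'\ge0$ and both terms integral, then $0\le\lambda_i\le\frac12$ for all $i$. So $\lambda G$ is $0$ or $h$, and $h$ is irreducible.

Let $G_i$ arise from $G$ by deleting row $i$. In $G_m$ the ones of each column are consecutive. For $i<m$, the same holds in $G_i$ once row $m$ is moved to the position vacated by row $i$. Hence each $G_i$ is totally unimodular.

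Now let $z$ be a vertex of $T_m\cap\{w:l\le w\le u\}$, with $l$ and $u$ integral. If $z$ is in the interior of $T_m$, then it is a vertex of the box. Otherwise it lies in a facet of $T_m$, and is a vertex of $\{\lambda G_i:\lambda\ge0,\ l\le\lambda G_i\le u\}$ for some $i$. This polytope has integral vertices, since $G_i$ is totally unimodular. In both cases $z$ is integral. □

**Theorem 4.3.** *For each $n\ge4$ there is a box TDI cone of full dimension in $\mathbb Q^n$, with $n$ facets, such that each integral TDI defining system has a left-hand side coefficient equal to $\lfloor n/2\rfloor$.*

**Proof.** Take the polar of $T_n$ if $n$ is even, and the polar of $T_{n-1}\times\mathbb Q_+$ if $n$ is odd. It is box TDI by Lemmas 4.2 and 2.3. The vector $h$, or $(h,0)$ respectively, is irreducible, so it is a row of the system by Proposition 2.1. □

**Remark 4.4.** The bound $\lfloor n/2\rfloor$ is exact for *simple* box TDI polyhedra of full dimension $n\ge4$, that is, those in which the rows of the facet system active on any face are linearly independent. For such a polyhedron, each subset of these rows describes the affine hull of a face. By the characterization in [2], a matrix of full row rank describing the affine hull of a face of a box TDI polyhedron has all its nonzero maximal minors equal in absolute value. So Theorem 3.1 applies to every normal cone. In each form listed there the multipliers add up to at most $n/2$. Hence the irreducible vectors of the normal cones, which give a TDI system [11], have components of absolute value at most $\lfloor n/2\rfloor$. □

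One large coefficient can be used to force arbitrary coefficients on almost all the other variables.

**Theorem 4.5.** *Let $m$ be even, with $4\le m<n$. There is a box TDI cone of full dimension in $\mathbb Q^n$ such that each integral TDI defining system has $(h,y)$ as a row for every $y\in\mathbb Z^{n-m}$ with $\|y\|_\infty\le m/2$. In particular, the system has at least $(m+1)^{n-m}$ inequalities.*

**Proof.** Let $E=\{(t,y)\in\mathbb Q\times\mathbb Q^{n-m}:\|y\|_\infty\le t\}$. The part of $E$ in which $y$ lies in a given orthant is, up to signs, the chain cone of a totally ordered set. So $E$ and $D=T_m\circ E$ are box-integer by Lemma 2.4. Each nonzero vector of $D$ has a positive first component, so $D$ is pointed and $D^*$ is a box TDI cone of full dimension.

The vectors $(h,y)$ in the statement belong to $D$. Suppose that one of them is the sum of two integral vectors of $D$. Since $h$ is irreducible, one summand has its part in $T_m$ equal to 0. Its first component is then 0, so the summand is 0. Hence $(h,y)$ is irreducible, and Proposition 2.1 applies. □

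**Corollary 4.6.** *Let $N(n)$ be the least number such that each box TDI polyhedron in $\mathbb Q^n$ has an integral TDI defining system with at most $N(n)$ inequalities. Then*

$$n\ln n-n\ln\ln n-O(n)\ \le\ \ln N(n)\ \le\ n\ln n+O(n).$$

**Proof.** The upper bound is given by Proposition 4.1. For the lower bound, apply Theorem 4.5 with $m$ the least even integer that is at least $n/\ln n$. □

Thus, although fewer than $3^n$ inequalities always suffice to define a box TDI polyhedron, no bound of the form $c^n$ holds for its integral TDI systems.

## 5. Mixed systems and 0,1 polytopes

One might try to use both repairs at once, allowing integral inequalities with small coefficients together with moderately rescaled facet inequalities. This also fails.

**Theorem 5.1.** *For each integer $d\ge2$ there is a box TDI cone of full dimension such that each TDI defining system contains an inequality $ax\le0$ of one of the following kinds:*

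(i) *$a$ is integral and $\|a\|_\infty=d$;*

(ii) *$0<\|a\|_\infty<1/d$;*

(iii) *$a$ is not integral and the inequality induces a face of codimension greater than $d$.*

**Proof.** Let $k=2d^3$ and $D=T_{2d}\circ C_{k,d}$. By Lemmas 2.4, 3.2 and 4.2, $D$ is box-integer. Each $a\in D$ satisfies $\|a\|_\infty=a_0$, so $D$ is pointed and $D^*$ is a box TDI cone of full dimension. The vector $w=(h,0)$ belongs to $D$ and has $w_0=d$. It is irreducible by the argument used for Theorem 4.5.

Write $w$ as a sum of rows as in Proposition 2.1. The integral terms add up to an integral vector of $D$, and hence so do the remaining terms. Since $w$ is irreducible and $D$ is pointed, either all terms are integral or none is. In the first case $w$ is itself a row, and (i) holds.

In the second case, assume that (iii) fails, so that each term lies in a face of $D$ of dimension at most $d$. The cone $D$ is the cone over the product of two polytopes, and each face of a product is a product of faces. So the projection of each term to $C_{k,d}$ lies in a face of dimension at most $d$. These projections add up to $de_0$, and by Lemma 3.5 there are at least $k/d=2d^2$ terms. One of them has $a_0\le1/(2d)$, and (ii) holds. □

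The examples so far are unbounded. The usual splitting of variables (see [2], for example) turns them into 0,1 polytopes.

**Theorem 5.2.** *Let $C\subseteq\mathbb Q^n$ be a pointed box-integer cone, and let*

$$Q=\{(x,x'):0\le x\le1,\ 0\le x'\le1,\ x-x'\in C^*\}.$$

*Then $Q$ is a box TDI polytope of full dimension with 0,1 vertices. Given any TDI defining system for $Q$, each integral $w\in C$ is a sum of nonzero vectors $a\in C$ such that $ax-ax'\le0$ belongs to the system. This inequality induces a face of $Q$ of the same codimension as the face of $C^*$ induced by $ax\le0$.*

**Proof.** Let $Mx\le0$ be a TDI defining system for $C^*$. It is box TDI by Lemma 2.3 and [4, Corollary 2.5]. A box TDI system remains box TDI when a column is duplicated (Edmonds and Giles [6]; see [4, Theorem 3.2]), when a column is negated, and when bounds are added. So

$$Mx-Mx'\le0,\qquad 0\le x\le1,\qquad 0\le x'\le1$$

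is a box TDI system for $Q$. Its right-hand side is integral, so $Q$ has integral vertices [5].

In a neighbourhood of the centre $c$ of the unit cube, $Q$ coincides with the cone $\{(x,x'):x-x'\in C^*\}$, whose lineality space contains $c$. Hence $Q$ has full dimension, the valid inequalities that hold with equality at $c$ are exactly the inequalities $ax-ax'\le0$ with $a\in C$, and the codimensions are as stated. For integral $w\in C$, the maximum of $wx-wx'$ over $Q$ is attained at $c$. So an integral optimal dual solution uses only such inequalities. □

The proofs of Theorems 3.6, 4.3, 4.5 and 5.1 use the TDI system only through Proposition 2.1. By Theorem 5.2, their conclusions on TDI systems therefore hold for box TDI 0,1 polytopes of twice the dimension, with each row $a$ replaced by $(a,-a)$.

**Remark 5.3.** The alternative of large codimension cannot be removed from Theorem 3.6. An integral vector of $C_{k,d}$ lies in some cone $C_S$, lifts to an integral circulation, and so is a sum of vectors $a(R,B)$. Thus the inequalities of all pairs, closed or not, form a TDI system.

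In particular, the results above do not decide the following question. Is there a constant $c$ such that, for every box TDI polyhedron, the system of all supporting inequalities with $0,1,-1$ left-hand sides becomes TDI when divided by $c$? □

## References

[1] K. Cameron, "Polyhedral and algorithmic ramifications of antichains", Ph.D. Thesis, University of Waterloo, 1982.

[2] P. Chervet, R. Grappe and L.-H. Robert, "Box-total dual integrality, box-integrality, and equimodular matrices", *Mathematical Programming* 188 (2021) 319–349.

[3] P. Chervet, R. Grappe and M. Vallée, "Totally equimodular matrices: decomposition and triangulation", *Mathematical Programming* (2026); arXiv:2504.05930.

[4] W. Cook, "On box totally dual integral polyhedra", *Mathematical Programming* 34 (1986) 48–61.

[5] J. Edmonds and R. Giles, "A min-max relation for submodular functions on graphs", *Annals of Discrete Mathematics* 1 (1977) 185–204.

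[6] J. Edmonds and R. Giles, "Total dual integrality of linear inequality systems", in: W.R. Pulleyblank, ed., *Progress in combinatorial optimization* (Academic Press, Toronto, 1984) 117–129.

[7] F.R. Giles and W.R. Pulleyblank, "Total dual integrality and integer polyhedra", *Linear Algebra and its Applications* 25 (1979) 191–196.

[8] R. Grappe and M. Vallée, "Totally equimodular matrices: polarity and recognition", arXiv:2612.08847, 2026.

[9] F. Kohl, M. Olsen and R. Sanyal, "Unconditional reflexive polytopes", arXiv:1906.01469, 2019.

[10] E. Lancini and F. Pisanu, "A horizon tour of box-total dual integrality", *Computer Science Review* 61 (2026) 100928.

[11] A. Schrijver, "On total dual integrality", *Linear Algebra and its Applications* 38 (1981) 27–32.

[12] A. Schrijver, *Theory of linear and integer programming* (Wiley, Chichester, 1986).

[13] A. Tucker, "A structure theorem for the consecutive 1's property", *Journal of Combinatorial Theory Series B* 12 (1972) 153–162.
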